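\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newtheorem{ntn}{Notation}[section]
\newtheorem{lemma}[ntn]{Lemma}
\newtheorem{theorem}[ntn]{Theorem}
\newtheorem{remark}[ntn]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathit{OPT}}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}

\title{Limits of Linear-Time Approximation for Improvable Knapsack Problems on the Real RAM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the improvable knapsack problem, a second budget can be spent on making items lighter. Goerigk, Sabharwal, Sch\"obel and Sen gave a linear-time 6-approximation for one discrete level of improvement. How small can the ratio of a linear-time algorithm be?

We answer this for deterministic algorithms that handle real numbers by $+,-,\times,\div$ and comparisons. With discrete improvements and $N$ item versions, ratio $2+\eps$ takes $\Theta(N\log\log(1/\eps))$ operations for $2^{-N}\le\eps\le 1/4$, and ratio $2$ takes $\Theta(N\log N)$. For every fixed $d\ge2$, the same holds for the $d$-dimensional knapsack problem with ratios $d+\eps$ and $d$. The lower bounds use no complexity hypothesis.
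\end{abstract}

\section{Introduction}

An item of an improvable knapsack instance comes in several versions. Lighter versions have a cost, which is charged to a budget of its own. One has to choose items and versions of maximum total profit while respecting both the capacity and this budget.

The problem is due to Goerigk, Sabharwal, Sch\"obel and Sen \cite{GSSS16}. For discrete improvements, they obtain ratio 3 in polynomial time, and ratio 6 in linear time if each item has one level of improvement. We determine how far the linear-time result can be strengthened.

The closest results concern the $d$-dimensional knapsack problem, which for $d=2$ is the special case where no item fits unimproved. Caprara et al.\ \cite{CKPP00} give a linear-time $(d+1)$-approximation. It is folklore that merging the $d$ constraints into one loses a factor of at most $d$, which leads to ratio $d+\eps$. For $d=2$, Bringmann, Kulik and W\k{e}grzycki \cite{BKW26} reach ratio $3/2+\eps$ in time $N(\log N/\eps)^{\Oh(1)}$.

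On the side of lower bounds, a reduction of Kulik and Shachnai \cite{KS10} shows that any ratio below $k/(k-1)$ is as hard as $k$-SUM, see \cite{BKW26}. For $k=2$, this combines with Ben-Or's theorem \cite{Ben83} to give an $\Omega(N\log N)$ bound for ratios strictly below 2. It says nothing about ratio 2 or above. The bounds of \cite{DKM24} cover larger ratios, but they are conditional and require large $d$.

Ben-Or's method counts connected components. It does not apply directly to our gap instances, since one can move between them through instances on which either answer is acceptable. Detecting several equal numbers poses a related difficulty, which was overcome by convexity for linear decision trees \cite{BLY92}, and by Betti numbers for algebraic trees \cite{Yao97}. These results concern the exact problem, without a gap.

{\bf Contributions and outlook.} For $0\le\eps\le1$, let
\[ L(N,\eps):=\log\bigl(2+\min\{N,\log(1/\eps)\}\bigr), \]
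where logarithms are binary and $\log(1/0)=\infty$. Table~\ref{tab:results} lists a threshold $\rho$ for each problem. Every fixed ratio above $\rho$ can be achieved in linear time, whereas $\rho$ itself requires $\Omega(N\log N)$ operations.

\begin{table}[htbp]
\centering
\begin{tabular}{l|c|c}
problem & $\rho$ & time for ratio $\rho+\eps$\\ \hline
discrete weight improvements & 2 & $\Theta(N\,L(N,\eps))$\\
continuous weight improvements & 2 & $\Omega(N\,L(N,\eps))$\\
discrete weight and profit improvements & 3 & $\Omega(N\,L(N,\eps))$\\
$d$-dimensional knapsack, fixed $d\ge2$ & $d$ & $\Theta(N\,L(N,\eps))$
\end{tabular}
\caption{Bounds for deterministic algorithms using $+,-,\times,\div$ and comparisons on real inputs. The first two rows hold for one level and for several levels.}\label{tab:results}
\end{table}

Our main contribution is the lower bound. It rests on a lemma that makes convexity arguments available for algebraic computation trees: on inputs of widely different magnitudes, a tree of depth $h$ in $r$ variables distinguishes only $2^{\Oh(h+r)}$ convex regions of generic exponents.

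Section~\ref{sec:problem} fixes the problem and the model. The lower bound is proved in Section~\ref{sec:lower}, and Section~\ref{sec:upper} gives matching algorithms. Section~\ref{sec:conclusion} completes the table and lists open questions.

\section{The Problem and the Model}\label{sec:problem}

We treat all discrete variants in one formulation. Each item $i$ has a set $V_i$ of versions, and there are $N$ versions in total. A version $v$ has a profit $p(v)\ge0$ and loads $a_1(v),\ldots,a_d(v)\ge0$. Budgets are positive and scaled to one.
\begin{align*}
(\mathrm{K}_d)\qquad \max\ &\sum_v p(v)x_v\\
\text{s.t. }&\sum_v a_j(v)x_v\le1 &&\forall j\in\{1,\ldots,d\}\\
&\sum_{v\in V_i}x_v\le1 &&\text{for all items } i\\
&x_v\in\{0,1\} &&\text{for all versions } v
\end{align*}

\begin{ntn}
\begin{itemize}
\item A \emph{selection} is a set of versions of distinct items.
\item The \emph{size} of a version is $\sigma(v):=\max_j a_j(v)$. For a set $X$, the symbols $p(X)$, $a_j(X)$ and $\sigma(X)$ denote sums over $X$.
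\item An instance has \emph{item profits} if all versions of each item have the same profit.
\item An \emph{$\alpha$-approximation} is a feasible selection of profit at least $\opt/\alpha$.
\end{itemize}
\end{ntn}

The single-level and multi-level discrete problems (iK-ds) and (iK-dm) of \cite{GSSS16} are instances of $(\mathrm{K}_2)$ with item profits, the loads being weight and improvement cost. With continuous improvements, an item may use any convex combination of its versions. The single-level continuous problem is called (iK-cs). The $d$-dimensional knapsack problem is $(\mathrm{K}_d)$ with one version per item. Throughout, $d$ is fixed, and hidden constants may depend on it.

Algorithms run on a deterministic real RAM. Real numbers are accessed only through $+,-,\times,\div$ and comparisons, at unit cost. There is no floor function and no square root. For a fixed input size, such an algorithm unfolds into an \emph{algebraic computation tree}. Each inner node either applies an arithmetic operation to inputs, constants or earlier results, or branches on the sign of such a value. Each leaf names the items to be packed. Our lower bounds hold for the depth of these trees.

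\section{Lower Bounds}\label{sec:lower}

\subsection{Computation Trees and Newton Polytopes}

We use three known facts.
\begin{enumerate}
\item[(F1)] A subset of $\R^r$ that is decided by a tree of depth $h$ has at most $2^{\Oh(h+r)}$ connected components \cite{Ben83}.
\item[(F2)] If a polynomial in $r$ variables can be computed with $h$ operations $+,-,\times$, then all its first partial derivatives together can be computed with $\Oh(h+r)$ such operations \cite{BS83}.
\item[(F3)] A coordinate projection of a semialgebraic set onto its image has a semialgebraic section. Moreover, for every semialgebraic map $x(z,t)$ of two real variables there is a number $K$ with the following property. For each $z$, the domain of $x(z,\cdot)$ splits into at most $K$ points and open intervals, such that on each interval all coordinates are $C^1$ and weakly monotone \cite[Chapters 3, 6 and 7]{vdD98}.
\end{enumerate}

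The \emph{Newton polytope} of $F=\sum_\beta c_\beta x^\beta$ is the convex hull of the exponent vectors $\beta$ with $c_\beta\ne0$. The Newton polytope of a product is the Minkowski sum of those of its factors. For $z>0$ and $\omega\in\R^r$, write $z^\omega:=(z^{\omega_1},\ldots,z^{\omega_r})$.

We first bound the number of vertices. Newton polytopes have been related to circuit size in \cite{KPTT15,HY21}, but we are not aware of the following bound. The end of its proof uses the argument behind quantitative versions of Sard's theorem \cite{Yom83,KOS00}.

\begin{lemma}\label{lem:vertices}
If a nonzero polynomial $F\in\R[x_1,\ldots,x_r]$ can be computed with $h$ operations $+,-,\times$, then its Newton polytope has at most $2^{\Oh(h+r)}$ vertices.
\end{lemma}

\begin{proof}
Choose $u\in\R^r$ such that the values $\langle u,\beta\rangle$ at the vertices $\beta$ are distinct. Put
\[ D_i:=x_i\frac{\partial}{\partial x_i},\qquad G:=\sum_{i=1}^r u_iD_iF,\qquad \varphi:=\frac GF. \]
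Then $D_i\varphi=(F\,D_iG-G\,D_iF)/F^2$. Applying (F2) twice, all these functions can be evaluated with $\Oh(h+r)$ operations wherever $F\ne0$.

For each vertex $\beta$, choose an integer vector $\omega_\beta$ such that $\langle\omega_\beta,\beta'\rangle\ge\langle\omega_\beta,\beta\rangle+2$ for every other exponent $\beta'$ of $F$. Evaluate at $x=z^{\omega_\beta}$ and let $z\to0$. After division by $c_\beta x^\beta$, the polynomials $F$, $D_iF$, $G$ and $D_iG$ equal $1$, $\beta_i$, $\langle u,\beta\rangle$ and $\beta_i\langle u,\beta\rangle$, each up to $\Oh(z^2)$. Hence
\begin{equation}\label{eq:flat}
\varphi(z^{\omega_\beta})=\langle u,\beta\rangle+\Oh(z^2),\qquad D_i\varphi(z^{\omega_\beta})=\Oh(z^2),
\end{equation}
with constants that depend on $F$ and $u$.

Let the integer $R$ bound the absolute values of all entries of the $\omega_\beta$. For $0<z<1$, define
\[ W_z:=\bigl\{x\in[z^R,z^{-R}]^r:\ F(x)\ne0,\ |D_i\varphi(x)|\le z\text{ for all }i\bigr\}. \]
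By (F1), $W_z$ has at most $2^{\Oh(h+r)}$ components, with an absolute constant in the exponent. By \eqref{eq:flat}, it contains all points $z^{\omega_\beta}$ if $z$ is small. It suffices to show that, for small $z$, these points lie in different components.

Suppose that two of them share a component for arbitrarily small $z$. By \eqref{eq:flat} and continuity, there is a fixed interval $I$ of positive length such that $I\subseteq\varphi(W_z)$ for arbitrarily small $z$. The set $\{(z,t,x):x\in W_z,\ \varphi(x)=t\}$ is semialgebraic. By (F3), we can choose a semialgebraic map $x(z,t)\in W_z$ with $\varphi(x(z,t))=t$ for all $t\in\varphi(W_z)$. On each of the at most $K$ intervals from (F3), differentiation gives
\[ 1=\sum_{i=1}^r D_i\varphi\cdot\frac{\partial\ln x_i}{\partial t}\le z\sum_{i=1}^r\Bigl|\frac{\partial\ln x_i}{\partial t}\Bigr|. \]
There, each $\ln x_i$ is monotone and varies by at most $2R\ln(1/z)$. Integrating, we obtain $|I|\le 2KrRz\ln(1/z)$. The right-hand side tends to zero, a contradiction.
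\end{proof}

Now consider a tree of depth $h$ without divisions, whose input consists of $x\in\R^r$ and a further real vector $y$. Each branching node tests a polynomial
\[ f(x,y)=\sum_\beta c_{f,\beta}(y)\,x^\beta. \]
Call $y$ \emph{generic} if it is not a zero of any of the finitely many nonzero polynomials $c_{f,\beta}$. Generic vectors are dense. In the next proof we multiply the polynomials tested along a path, as is done in \cite{Gri99}.

\begin{lemma}\label{lem:convex}
Let $(\xi^s,y^s)$, $s\in\mathcal S$, be finitely many pairs such that each $y^s$ is generic and the coordinates of each $\xi^s\in\R^r$ are linearly independent over $\mathbb Q$. Then $\mathcal S$ can be partitioned into $2^{\Oh(h+r)}$ classes, each associated with a leaf, with the following property. If $\mathcal C$ is a class, $s\in\mathcal C$ and $\omega\in\operatorname{conv}\{\xi^{s'}:s'\in\mathcal C\}$, then the input $(z^\omega,y^s)$ reaches the leaf of $\mathcal C$ for all sufficiently small $z>0$.
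\end{lemma}

\begin{proof}
Let $f$ be a nonzero test polynomial. By linear independence, a unique exponent $\beta_f(s)$ of $f$ minimizes $\langle\xi^s,\cdot\rangle$. For small $z$, the sign of $f(z^{\xi^s},y^s)$ is the sign of $c_{f,\beta_f(s)}(y^s)\ne0$. So for small $z$, the input $(z^{\xi^s},y^s)$ follows a fixed path. We classify $s$ by this path and by the vector $\sum_f\beta_f(s)$, where $f$ ranges over the nonzero test polynomials on the path.

There are at most $3^h$ paths. For one of them, let $F$ be the product of these polynomials, with some generic vector substituted for $y$. It can be computed with $\Oh(h)$ operations, and its Newton polytope does not depend on the generic vector chosen. The vector $\sum_f\beta_f(s)$ is the unique minimizer of $\langle\xi^s,\cdot\rangle$ over this polytope, hence a vertex. Lemma~\ref{lem:vertices} now bounds the number of classes.

Let $s$ and $s'$ be in the same class. The inequalities $\langle\xi^s,\beta_f(s')\rangle\ge\langle\xi^s,\beta_f(s)\rangle$ add up to an equality, so $\beta_f(s')=\beta_f(s)$ for every $f$ on the path. This common exponent is then also the unique minimizer for every convex combination $\omega$. Thus, for small $z$, the sign of $f(z^\omega,y^s)$ is again that of $c_{f,\beta_f(s)}(y^s)$, and the same path is followed.
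\end{proof}

Note that $y^s$ may be taken from any member of the class, independently of $\omega$. We use $\omega$ to change loads, and $y^s$ to choose profits.

\subsection{The Hard Instances}

Let $d\ge2$ and $Q:=6d$. Let $m=2^\ell\ge2$, and let $n$ be a multiple of $m$. From small positive numbers $x_0$, $x_{j,i}$ and $y_{j,i}$, we build a $d$-dimensional knapsack instance $I(x,y)$ with two kinds of items.
\begin{itemize}
\item The \emph{main item} $(j,i)$, for $1\le j\le d$ and $1\le i\le n$, has profit $1-y_{j,i}$. Its load is $1-dx_{j,i}$ in budget $j$ and $x_{j,i}$ in every other budget. Its \emph{scale} is $x_{j,i}$.
\item The \emph{bonus item} $g$, for $1\le g<m$, has profit $Q^{-g}/2$ and load $x_0^g$ in every budget. Its scale is $x_0^g$.
\end{itemize}

For $d=2$, we also read $I(x,y)$ as a single-level improvable instance. An item of scale $\lambda<1$ gets unimproved weight $1/\lambda$, improved weight $a_1$ and improvement cost $a_2$. With discrete improvements, only the improved version fits, so nothing changes. With continuous improvements, a packed item must be improved to a degree of at least $1-\lambda$. It therefore uses at least $1-\lambda$ times its stated loads.

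A \emph{pattern} $s$ assigns a \emph{rank} $s(j,i)\in\{0,\ldots,m-1\}$ to each main item, such that for each $j$ every rank occurs exactly $n/m$ times. Vectors $\xi$ and $y$ \emph{follow} $s$ if $\xi_0=1$ and, for all main items,
\[ s(j,i)<\xi_{j,i}<s(j,i)+1,\qquad Q^{-s(j,i)-1}<y_{j,i}<2Q^{-s(j,i)-1}. \]

\begin{lemma}\label{lem:no}
If $\xi$ and $y$ follow a pattern and the $\xi_{j,i}$ are distinct, then $I(z^\xi,y)$ has $\opt\le1$ for all small $z$. For $d=2$, this also holds with continuous improvements.
\end{lemma}

\begin{proof}
Let $z$ be small. In both readings, a packed main item $(j,i)$ of scale $\lambda$ leaves at most $(d+1)\lambda$ of budget $j$. A packed item of scale $\lambda'$ uses at least $\lambda'/2$ of every budget. Packing both therefore requires $\lambda'\le2(d+1)\lambda$.

For two main items, this must hold in both directions. That is impossible for small $z$, as their exponents differ. A main item of rank $k$ can be packed with bonus item $g$ only if $g\ge k+1$. These bonus items have total profit at most $Q^{-k-1}$, while the main item has profit below $1-Q^{-k-1}$. Finally, all bonus items together have profit below 1.
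\end{proof}

A set $\mathcal C$ of patterns \emph{shatters} a tuple $(1,i_1),\ldots,(d,i_d)$ of main items at $g\in\{1,\ldots,m-1\}$ if, for every $J\subseteq\{1,\ldots,d\}$, some $s\in\mathcal C$ satisfies $\{j:s(j,i_j)\ge g\}=J$.

\begin{lemma}\label{lem:yes}
Let $\xi^s$ and $y^s$ follow $s$ for each $s\in\mathcal C$, and suppose that $\mathcal C$ shatters a tuple. Then there are $s\in\mathcal C$ and $\omega\in\operatorname{conv}\{\xi^{s'}:s'\in\mathcal C\}$ such that $I(z^\omega,y^s)$ has $\opt>d+Q^{-m}$ for all small $z$.
\end{lemma}

\begin{proof}
Let the tuple be shattered at $g$, and project the vectors $\xi^{s'}$ onto its $d$ coordinates. The projections meet all $2^d$ open orthants around $(g,\ldots,g)$. No hyperplane can separate this point from them, so it lies in their convex hull. Hence some convex combination $\omega$ has $\omega_{j,i_j}=g$ for all $j$. Also $\omega_0=1$, and all coordinates of $\omega$ are positive, so the instance is valid for small $z$. Choose $s\in\mathcal C$ with $s(j,i_j)\ge g$ for all $j$.

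Pack the tuple together with bonus item $g$. Every budget receives the load $(1-dz^g)+(d-1)z^g+z^g=1$. The profit exceeds
\[ d-2dQ^{-g-1}+Q^{-g}/2=d+dQ^{-g-1}\ge d+Q^{-m}.\qedhere \]
\end{proof}

\begin{lemma}\label{lem:count}
A set $\mathcal C$ that shatters no tuple contains at most a fraction $e^{dn}(1-2^{-d})^{n\ell}$ of all patterns.
\end{lemma}

\begin{proof}
Write ranks with $\ell$ bits, and reveal them in $\ell$ rounds, most significant bit first. Suppose that the first $b<\ell$ bits of all ranks are fixed. Each prefix occurs $n/2^b$ times for each $j$. We can therefore partition the main items into $n$ tuples, each with a common prefix, using only the bits fixed so far.

Consider one tuple, and let $g$ be the smallest rank that starts with its prefix followed by a 1. The next bit of a member is 1 exactly if its rank is at least $g$. As the tuple is not shattered at $g$, the patterns of $\mathcal C$ that agree with the fixed bits allow at most $2^d-1$ values for its $d$ next bits. So each round has at most $(2^d-1)^n$ outcomes, and $|\mathcal C|\le(2^d-1)^{n\ell}$.

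The total number of patterns is $\bigl(n!/((n/m)!)^m\bigr)^d\ge(m/e)^{dn}=2^{dn\ell}e^{-dn}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\ge2$ be fixed and $0\le\eps\le1$. Every algebraic computation tree that finds a $(d+\eps)$-approximation for all $d$-dimensional knapsack instances with $N$ items and real data has depth $\Omega(N\,L(N,\eps))$. The constant depends only on $d$. The same bound holds for $(2+\eps)$-approximations of (iK-ds) and of (iK-cs).
\end{theorem}

\begin{proof}
Let $h$ be the depth. We first note that $h=\Omega(N)$. Take an instance with all loads and profits equal to 1, so that only one item can be packed. If the computation ignores two of the profits, we can raise the profit of an ignored, unpacked item to $d+2$ without changing the output.

Now let $m=2^\ell$ be the largest power of two with $m\le N/(d+1)$ and $Q^{-m}\ge\eps$. If there is no such $m\ge2$, then $L(N,\eps)=\Oh(1)$ and we are done. Otherwise, $\ell\ge L(N,\eps)-\Oh(1)$. Let $n$ be the largest multiple of $m$ that is at most $N/(d+1)$. Then $n=\Omega(N)$, and we can pad $I(x,y)$ to $N$ items with items of profit zero.

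Build a tree with input $(x,y)$ that constructs $I(x,y)$, runs the given tree, and accepts if the returned solution has profit greater than 1. It rejects if $\opt\le1$ and accepts if $\opt>d+\eps$. Remove divisions by storing numerators and denominators separately. The resulting tree has depth $\Oh(h+N)$ and gives the same answers on all valid instances.

For each pattern $s$, choose $\xi^s$ and $y^s$ that follow $s$ and satisfy the assumptions of Lemma~\ref{lem:convex} for this tree. This is possible because all coordinates except $\xi_0=1$ range over open intervals. We obtain $2^{\Oh(h+N)}$ classes of patterns. By Lemma~\ref{lem:no}, the leaf of every class rejects. If a class shattered a tuple, the input from Lemma~\ref{lem:yes} would reach this leaf although it has $\opt>d+\eps$. So no class shatters a tuple, and Lemma~\ref{lem:count} gives
\[ 2^{\Oh(h+N)}\,e^{dn}(1-2^{-d})^{n\ell}\ge1. \]
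Hence $h+N=\Omega(N\ell)$. Together with $h=\Omega(N)$, this proves the bound.
\end{proof}

\begin{remark}
The number $z$ is chosen after the tree and may be extremely small. Theorem~\ref{thm:lower} makes no claim about inputs that are restricted to short integers.
\end{remark}

\section{Matching Algorithms}\label{sec:upper}

We delete all versions with $\sigma(v)>1$ or $p(v)=0$, and assume that some version remains. Both algorithms use the division into large and small profits of Ibarra and Kim \cite{IK75}, and median finding in place of sorting as in \cite{Law79}. We round only to a constant number of values, which can be done by comparisons.

\subsection{A Linear-time $(d+\eps)$-Approximation Algorithm}

For fixed $d$, the LP relaxation of $(\mathrm{K}_d)$ can be solved in $\Oh(N)$ time \cite{Zem84}. We may assume that at most $d$ items are fractional. To see this, regard ``not packed'' as a version. Given $d+1$ fractional items, we can shift mass between two versions of each, keeping all loads and not decreasing the profit, until a variable becomes zero. There are $\Oh(N)$ such steps, each taking constant time.

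Call a feasible selection $X$ \emph{$\eta$-loose} if $a_i(X)\le1-\eta$ for all but at most one budget $i$. Such selections are also exploited in \cite{BKW26}. Here we need to handle them in strictly linear time.

\begin{lemma}\label{lem:loose}
For fixed $d\ge1$ and $\eta>0$, one can find in $\Oh(N)$ time a feasible selection of profit at least $p(X)-\eta\opt$ for every $\eta$-loose $X$.
\end{lemma}

\begin{proof}
The LP value $Z$ satisfies $\opt\le Z\le(d+1)\opt$. Let $K:=\lceil(d+1)(d+2)/\eta\rceil$, and try each budget $j$ as the exceptional one. A version is \emph{large} if $p(v)>Z/K$, and \emph{small} otherwise. The \emph{type} of a large version consists of $\lfloor K^2p(v)/Z\rfloor$ and the numbers $\lfloor Ka_i(v)/\eta\rfloor$ for $i\ne j$. There are constantly many types.

For each type, take from each item its version of this type with the least $a_j$, if it has one. Among these, keep the $2K^2$ with the least $a_j$, or all if there are fewer. For every feasible selection of kept versions, solve the LP on the small versions of the other items with the remaining budgets, and discard the fractional items. Return the best result. This takes $\Oh(N)$ time.

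For the analysis, we replace the large versions of $X$, of which there are fewer than $K$, one at a time. Let $v$ be the next one. If its item has a kept version of the same type, we use that. Otherwise, there are $2K^2$ kept versions of this type whose $j$-th load is at most $a_j(v)$. At least $K^2$ of them belong to items that have no large version in the current selection. One of these items contributes at most $Z/K^2$ to the current profit. We delete its small version, if there is one, and replace $v$ by its kept version.

Each step loses at most $2Z/K^2$, does not increase load $j$, and increases every other load by at most $\eta/K$. The final selection is thus feasible, and its large versions form one of the selections we tried. Discarding fractional items loses at most $dZ/K$. The total loss is at most $(d+2)Z/K\le\eta\opt$.
\end{proof}

The folklore reduction to one budget now gives the following.

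\begin{theorem}\label{thm:linear}
For fixed $d$ and $\eps>0$, there is a linear-time $(d+\eps)$-approximation algorithm for $(\mathrm{K}_d)$.
\end{theorem}

\begin{proof}
Replace the budgets by the single constraint $\sigma(X)\le1$, which implies all of them. Split an optimal selection into $S_1,\ldots,S_d$ such that $\sigma(v)=a_j(v)$ for $v\in S_j$. Then $\sigma(S_j)=a_j(S_j)\le1$, so the new instance has optimum at least $\opt/d$. With one budget, every feasible selection is $\eta$-loose. Apply Lemma~\ref{lem:loose} to the new instance with $\eta=\eps/(d+\eps)$.
\end{proof}

\subsection{An Algorithm with Optimal Dependence on $\eps$}

From now on, we assume item profits and $d\ge2$. We fix $\eta:=1/(200d^2)$, independently of $\eps$, and let $\mu$ be the largest profit of a version. We first show that the only difficult case resembles the instances of Section~\ref{sec:lower}, with $d$ main items and a small bonus.

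\begin{lemma}\label{lem:structure}
For an optimal selection $S$, at least one of the following holds.
\begin{enumerate}
\item[a)] $\mu\ge\opt/d$.
\item[b)] Some $\eta$-loose $X\subseteq S$ has $p(X)\ge(1/d+\eta)\opt$.
\item[c)] Some $X\subseteq S$ has $\sigma(X)\le1/2$ and $p(X)\ge\opt/d$.
\item[d)] $S$ splits into $H$ and $T$ with $|H|=d$, $p(T)\le d\eta\opt$ and $\sigma(T)\le d\eta$. A most profitable $v^*\in H$ has $a_i(v^*)\le2/3$ for all but at most one $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that \textit{a)} and \textit{b)} fail. A set $D\subseteq S$ \emph{relieves} budget $i$ if $a_i(S\setminus D)\le1-\eta$. This holds in particular if $a_i(D)\ge\eta$. A version $v\in S$ is \emph{heavy} for $i$ if $a_i(v)\ge\eta$.

If no version is heavy for $i$, then a set of profit at most $\opt/(2d)$ relieves $i$. Indeed, either the empty set does, or $S$ contains $2d$ disjoint groups with $i$-th load in $[\eta,2\eta)$, and we take the least profitable one. Since \textit{a)} fails, every budget is therefore relieved by some set of profit at most $\opt/d$.

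Let $D$ relieve a budget. Removing $D$ and such sets for $d-2$ other budgets leaves an $\eta$-loose selection of profit at least $2\opt/d-p(D)$. Since \textit{b)} fails,
\begin{equation}\label{eq:relieve}
p(D)>(1/d-\eta)\opt\qquad\text{whenever $D$ relieves a budget.}
\end{equation}
Consequently, every budget has a heavy version. Moreover, if $H$ consists of $d$ distinct heavy versions, then $T:=S\setminus H$ has $p(T)\le d\eta\opt$. By \eqref{eq:relieve}, $T$ relieves no budget, so $\sigma(T)\le\sum_ia_i(T)\le d\eta$.

Let $d\ge3$. If a version were heavy for two budgets, then at most $d-2$ versions would relieve $d-1$ budgets. Removing them would leave profit at least $2\opt/d$, and \textit{b)} would hold. So we can take one heavy version per budget as $H$, and \textit{d)} holds.

Let $d=2$. If there are two heavy versions, take them as $H$. Then \textit{d)} holds unless both loads of $v^*$ exceed $2/3$, in which case $\sigma(S\setminus\{v^*\})\le1/3+2\eta$. If there is only one heavy version $v^*$, then both loads of $S\setminus\{v^*\}$ are below $3\eta$. Otherwise this set would split into two relieving sets, and \eqref{eq:relieve} cannot hold for three disjoint sets. Hence $\sigma(S\setminus\{v^*\})\le6\eta$. In both remaining cases, \textit{c)} holds for $X=S\setminus\{v^*\}$, because $p(v^*)<\opt/2$.
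\end{proof}

In case \textit{d)}, it suffices to add half the profit of $T$ to $v^*$. So we need to know $p(T)$ only up to a constant factor. We handle all guesses for it at once. A \emph{tail} is a selection $X$ with $\sigma(X)\le1/3$ whose versions each have profit at most $\mu/2$.

\begin{lemma}\label{lem:tails}
Let $j$ be a budget, and let $\Pi$ be a sorted list of $M$ positive numbers, $1\le M\le N$, each at least twice its predecessor. In $\Oh(N\log(M+1))$ time, one can compute the profits and $j$-th loads of $\Oh(M)$ tails with the following property. Let $T$ be any selection with $\sigma(T)\le d\eta$, $p(T)\le\mu/2$ and $p(T)\le\pi<4p(T)$ for some $\pi\in\Pi$. Then one of the tails $X$ satisfies
\[ a_j(X)\le a_j(T)\qquad\text{and}\qquad p(X)\ge p(T)/2. \]
Any one of these tails can be listed in $\Oh(N)$ time.
\end{lemma}

\begin{proof}
\emph{Construction.} Fix $\pi\in\Pi$. A version is \emph{eligible} if $p(v)\le\min\{\pi,\mu/2\}$ and $\sigma(v)\le p(v)/(9\pi)$. For each item, the eligible version with the least $a_j$ is \emph{active}. All ties are broken by a fixed order. An active version is \emph{large} if $p(v)>\pi/30$, and \emph{small} otherwise.

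Give each large version the value $\lfloor900p(v)/\pi\rfloor\ge30$. For $q=0,\ldots,900$, let $A_q$ be a set of large versions with total value $q$ and least $j$-th load, if one exists. Order the small versions by increasing $a_j(v)/p(v)$. For $k=0,\ldots,30$, let $B_k$ be the longest prefix of profit at most $k\pi/30$. Each union $A_q\cup B_k$ has profit at most $\frac{31}{30}\pi+\pi\le3\pi$. By eligibility, its size is at most $1/3$. These unions are our tails.

\emph{Quality.} Let $T$ and $\pi$ be as stated. The ineligible versions of $T$ have total profit at most $9\pi\sigma(T)\le9d\eta\pi$. Delete them, and replace the others by the active versions of their items. This does not increase load $j$. Let $T'$ and $T''$ be the large and the small part of the result.

Let $q\le 900$ be the value of $T'$. Then $a_j(A_q)\le a_j(T')$, and $|T'|<30$ gives $p(A_q)\ge p(T')-\pi/30$. For $k=\lfloor30p(T'')/\pi\rfloor$, we have $p(T'')-2\pi/30\le p(B_k)\le p(T'')$. A prefix has the least $j$-th load among all sets of small versions with at least its profit, so $a_j(B_k)\le a_j(T'')$. The total loss of profit is at most $(9d\eta+1/10)\pi\le\pi/8<p(T)/2$.

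\emph{Running time.} Each version is eligible on an interval of $\Pi$, which we find by binary search. The nonempty intervals of one item have the same left end, as we have item profits. We bucket-sort all versions by their right ends and scan them in decreasing order, keeping the current minimum for each item. Thus each version is active on an interval of $\Pi$, and all these intervals are found in $\Oh(N)$ further time.

An item is large for at most five values of $\pi$. The standard dynamic program over $q$ therefore finds all sets $A_q$ in $\Oh(N)$ time in total.

For the prefixes, use repeated median finding to split all versions into $\Oh(M)$ blocks of $\Oh(N/M)$ versions that are consecutive in the order by $a_j/p$. This takes $\Oh(N\log(M+1))$ time. Sweep through $\Pi$, and maintain the total profit and $j$-th load of the small active versions in a balanced binary tree over the blocks. Each version is inserted and deleted at most once, at cost $\Oh(\log(M+1))$. To evaluate $B_k$, descend to the block in which it ends, and apply weighted median selection within this block. Each of the $\Oh(M)$ evaluations takes $\Oh(\log(M+1)+N/M)$ time.

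To list one tail, repeat the construction for its value of $\pi$ alone.
\end{proof}

It remains to choose $\Pi$ such that, for every selection $T$ with $\eps\mu<p(T)\le\mu$, it contains some $\pi$ with $p(T)\le\pi<4p(T)$.
\begin{itemize}
\item If $2+\log(1/\eps)\le N$, take the numbers $2^{-k}\mu$ for $0\le k\le\lceil\log(1/\eps)\rceil$.
\item Otherwise, we can afford to sort the item profits as $p_1\le p_2\le\cdots$ and form their prefix sums $\Sigma_i$. Let $i$ be the first index with $\Sigma_i\ge p(T)$. Then $T$ contains an item of index at least $i$, so $p_i\le p(T)$ and $\Sigma_i<2p(T)$. Keep the largest sum, scan downwards, and keep a sum whenever it is at most half the last one kept. This loses another factor of less than 2.
\end{itemize}
In both cases $|\Pi|\le\min\{N,2+\log(1/\eps)\}$. Algorithm~\ref{alg:main} puts the pieces together.

\begin{algorithm}[ht]
\caption{$(d+\eps)$-approximation for item profits}\label{alg:main}
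\begin{algorithmic}[1]
\Require An instance of $(\mathrm{K}_d)$ with item profits, and $0\le\eps\le1$.
\State Let $X_1$ consist of one version of profit $\mu$.
\State Compute $X_2$ by Lemma~\ref{lem:loose}.
\State Represent each item by a version of least size, and discard those of size above $1/2$. In the order of increasing $\sigma/p$, let $X_3$ be the shortest prefix of size at least $1/2$, or the whole list if there is none.
\State Construct $\Pi$.
\For{$j=1$ to $d$}
\State Compute the tails of Lemma~\ref{lem:tails}.
\State Combine each version $v$ that has $p(v)>\mu/2$ and $a_i(v)\le2/3$ for all $i\ne j$ with the most profitable of these tails $X$ with $a_j(X)\le1-a_j(v)$.
\EndFor
\State Let $X_4$ be the best of these combinations, or $\emptyset$ if there is none.
\State \Return the most profitable of $X_1,X_2,X_3,X_4$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
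For fixed $d\ge2$ and every $0\le\eps\le1$, Algorithm~\ref{alg:main} finds a $(d+\eps)$-approximation for $(\mathrm{K}_d)$ with item profits in time $\Oh(N\,L(N,\eps))$. The constant depends only on $d$.
\end{theorem}

\begin{proof}
The selections $X_1$ and $X_2$ are feasible, and so is $X_3$, since $\sigma(X_3)\le1$. In $X_4$, budget $j$ is checked explicitly, and every other load is at most $2/3+1/3$. The item of $v$ does not occur in the tail, because its profit exceeds $\mu/2$.

We follow the cases of Lemma~\ref{lem:structure}. In cases \textit{a)} and \textit{b)}, $X_1$ and $X_2$, respectively, have profit at least $\opt/d$. In case \textit{c)}, so has $X_3$, because its profit is at least the fractional optimum of its list for capacity $1/2$.

Suppose that \textit{d)} holds and \textit{a)} fails. From $\opt\le d\,p(v^*)+p(T)$ we get $p(v^*)\ge(1-d\eta)\opt/d>\mu/2$. Hence also $p(T)\le d^2\eta\mu/(1-d\eta)\le\mu/2$. If $p(T)\le\eps\mu$, then $\opt\le(d+\eps)\mu$, and $X_1$ suffices. Otherwise, Lemma~\ref{lem:tails} applies to $T$, with $j$ the exceptional budget of $v^*$. It provides a tail that fits with $v^*$, so
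\[ p(X_4)\ge p(v^*)+p(T)/2\ge\opt/d. \]

The selections $X_1$, $X_2$ and $X_3$ take linear time, the last by weighted median selection. In the loop, we sort the tails by load, compute prefix maxima of their profits, and do one binary search per version. With Lemma~\ref{lem:tails} and the construction of $\Pi$, the total time is $\Oh(N\,L(N,\eps))$.
\end{proof}

By Theorem~\ref{thm:lower}, this running time is optimal in our model for (iK-ds), for (iK-dm) and for the $d$-dimensional knapsack problem.

\section{Extensions and Conclusion}\label{sec:conclusion}

On the deterministic real RAM, the linear-time ratio 6 of \cite{GSSS16} can be replaced by every constant above 2, but not by 2. The remaining rows of Table~\ref{tab:results} follow from the same arguments.
\begin{itemize}
\item For continuous weight improvements, the lower bound is part of Theorem~\ref{thm:lower}. Ratio $2+\eps$ can be achieved in linear time for fixed $\eps>0$ and any number of levels. For each item, find a point of least size in the convex hull of its versions, including those that do not fit on their own. This is dual to a linear program in two variables and takes linear time \cite{Meg83}. The splitting argument of Theorem~\ref{thm:linear} applies to the points used by an optimal continuous solution. So the ordinary knapsack instance with these least sizes has optimum at least $\opt/2$, and we apply Lemma~\ref{lem:loose} to it.

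\item The conclusion of \cite{GSSS16} adds profit improvements with a third budget. The discrete form of this model is a case of $(\mathrm{K}_3)$, with at most four versions per item if there is one level of each kind. Theorem~\ref{thm:linear} gives ratio $3+\eps$ in linear time for fixed $\eps>0$. Conversely, take an item of a three-dimensional knapsack instance. Give it weight 2, improvable to $a_1$ at cost $a_2$, and profit 0, improvable to $p$ at cost $a_3$. It contributes only if both improvements are made, so Theorem~\ref{thm:lower} applies with $d=3$.
\end{itemize}
For these two variants, we have determined the threshold, but not the exact dependence on $\eps$. It is also open whether Theorem~\ref{thm:lower} extends to randomized algorithms with bounded error, or to trees with square roots. Finally, Lemma~\ref{lem:convex} does not refer to knapsacks, and it may give lower bounds for other approximation problems with real inputs.

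\begin{thebibliography}{CKPP00}

\bibitem[Ben83]{Ben83} M.~Ben-Or. Lower bounds for algebraic computation trees. In \emph{Proc.\ STOC}, 1983.

\bibitem[BKW26]{BKW26} K.~Bringmann, A.~Kulik, and K.~W\k{e}grzycki. Fine-grained complexity of approximating vector knapsack: A faster algorithm and equivalence with $k$-SUM in 2D. arXiv:2608.27600, 2026.

\bibitem[BLY92]{BLY92} A.~Bj\"orner, L.~Lov\'asz, and A.~C.~Yao. Linear decision trees: Volume estimates and topological bounds. In \emph{Proc.\ STOC}, 1992.

\bibitem[BS83]{BS83} W.~Baur and V.~Strassen. The complexity of partial derivatives. \emph{Theoretical Computer Science}, 22, 1983.

\bibitem[CKPP00]{CKPP00} A.~Caprara, H.~Kellerer, U.~Pferschy, and D.~Pisinger. Approximation algorithms for knapsack problems with cardinality constraints. \emph{European Journal of Operational Research}, 123, 2000.

\bibitem[DKM24]{DKM24} I.~Doron-Arad, A.~Kulik, and P.~Manurangsi. Fine grained lower bounds for multidimensional knapsack. arXiv:2407.10146, 2024.

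\bibitem[Gri99]{Gri99} D.~Grigoriev. Randomized complexity lower bound for arrangements and polyhedra. \emph{Discrete \& Computational Geometry}, 21, 1999.

\bibitem[GSSS16]{GSSS16} M.~Goerigk, Y.~Sabharwal, A.~Sch\"obel, and S.~Sen. Improvable knapsack problems. arXiv:1607.08338, 2016.

\bibitem[HY21]{HY21} P.~Hrube\v{s} and A.~Yehudayoff. Shadows of Newton polytopes. In \emph{Proc.\ CCC}, 2021.

\bibitem[IK75]{IK75} O.~H.~Ibarra and C.~E.~Kim. Fast approximation algorithms for the knapsack and sum of subset problems. \emph{Journal of the ACM}, 22, 1975.

\bibitem[KOS00]{KOS00} K.~Kurdyka, P.~Orro, and S.~Simon. Semialgebraic Sard theorem for generalized critical values. \emph{Journal of Differential Geometry}, 56, 2000.

\bibitem[KPTT15]{KPTT15} P.~Koiran, N.~Portier, S.~Tavenas, and S.~Thomass\'e. A $\tau$-conjecture for Newton polygons. \emph{Foundations of Computational Mathematics}, 15, 2015.

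\bibitem[KS10]{KS10} A.~Kulik and H.~Shachnai. There is no EPTAS for two-dimensional knapsack. \emph{Information Processing Letters}, 110, 2010.

\bibitem[Law79]{Law79} E.~L.~Lawler. Fast approximation algorithms for knapsack problems. \emph{Mathematics of Operations Research}, 4, 1979.

\bibitem[Meg83]{Meg83} N.~Megiddo. Linear-time algorithms for linear programming in $\R^3$ and related problems. \emph{SIAM Journal on Computing}, 12, 1983.

\bibitem[vdD98]{vdD98} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[Yao97]{Yao97} A.~C.~Yao. Decision tree complexity and Betti numbers. \emph{Journal of Computer and System Sciences}, 55, 1997.

\bibitem[Yom83]{Yom83} Y.~Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Mathematische Annalen}, 264, 1983.

\bibitem[Zem84]{Zem84} E.~Zemel. An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. \emph{Information Processing Letters}, 18, 1984.

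\end{thebibliography}

\end{document}
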